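# Symmetric Convex Regularizers That Ensure Stability of Non-Minimal Modes in Data-Driven ARX Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive model with exogenous inputs (ARX model) whose horizon exceeds the system order is not determined by data. The remaining freedom consists of its non-minimal modes, which are known to be stable when the model is selected by the Moore–Penrose inverse. This note asks which other selection rules have this property. We consider single-output systems, noise-free data that identify the behavior, and convex regularizers that are unchanged by permutations, sign changes, and zero padding of the lags. Such a regularizer yields stable non-minimal modes for all systems and horizons if and only if it depends only on the Gram matrix of the input and output coefficient sequences. Thus the group lasso over channels has the guarantee, while the group lasso over lags does not. A regularizer that is symmetric in all coefficients either reproduces the Moore–Penrose model or, for a suitable order and horizon, assigns only unstable models to an open set of stable, controllable, strictly proper systems. We also find exact thresholds for the lag-weighted lasso and the tuned/correlated kernel.

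**Index Terms.** Data-driven control, system identification, regularization, linear systems.

## I. Introduction

Data-driven control from input-output measurements often starts from an ARX model whose horizon is only an upper bound on the system order. Many such models fit the data exactly. They differ in their *non-minimal modes*, which cancel in the transfer function. An unstable non-minimal mode amplifies errors in recursive simulation and makes the associated state-space model unstabilizable. Lee, Jo, Shim, Dörfler, and Kim [1] proved that these modes can be placed anywhere, but are stable for the model of least Euclidean norm, whether or not the system is stable. For systems without inputs, this goes back to Kumaresan [2]; see also [3].

The Euclidean norm is one of many criteria in use. Identification methods also employ the lasso, the group lasso [4], and kernel-based penalties [5], [6]. When the data leave the model undetermined, the regularizer decides where the non-minimal modes lie. We therefore ask which regularizers share the guarantee of [1].

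Earlier work treats particular norms. For quadratic criteria, the zeros of a predictor are governed by the numerical range of a shift [7], and extremal zeros for diagonal weights are studied in [8]. Predictors that are optimal in $\ell_p$ need not be stable [9], [10]. The closest result is due to Cheng, Ross, and Seco [11], whose problem corresponds to systems without inputs. They show that stability fails in $\ell_p$ for every $p\in(1,\infty)$ other than $2$, and they describe the extreme zero implicitly. To our knowledge, the symmetric regularizers that do ensure stability have not been characterized.

We give this characterization for convex regularizers that treat all lags symmetrically, without assuming smoothness, homogeneity, or separability. The guarantee holds for all single-output systems and all horizons exactly when the regularizer is invariant under every orthogonal transformation of the lags (Theorem 1). Among regularizers that are symmetric in all coefficients, only those that reproduce the Moore–Penrose model have the guarantee, even if the system is known to be stable (Theorem 2). Functions of a Gram matrix also arise in the characterization of representer theorems [12]. That result constrains the minimizer for arbitrary interpolation data, whereas we constrain only the location of a root, and only for data from linear systems.

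Section II states the problem, and Section III solves an example for the lasso. Section IV proves the two theorems and draws their consequences. Section V treats regularized least squares with small noise, and Section VI concludes.

*Notations:* The vectors $e_1,\dots,e_d$ form the standard basis of $\mathbb R^d$, and $\mathbf 1_M$ is the vector of $M$ ones. Vertical stacking is written $\operatorname{col}(\cdot)$. The $k$-th row of a matrix $h$ is $h_k^\top$. We use $\langle J,h\rangle:=\operatorname{tr}(J^\top h)$, the Frobenius norm $\|\cdot\|_F$, the subdifferential $\partial\Omega$, and the semidefinite order $\preceq$. A mode is stable if its modulus is less than one.

## II. Problem Setup and Preliminaries

Consider an observable discrete-time linear time-invariant system of order $n$, with $m\ge1$ inputs and one output. Let $\mathsf D(z)$ be its characteristic polynomial and $\mathsf N(z)/\mathsf D(z)$ its transfer function. With $d:=m+1$, write
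$$R(z):=\operatorname{col}\big(\mathsf D(z),\mathsf N(z)^\top\big)=\sum_{k=0}^n r_kz^{n-k},\qquad r_k\in\mathbb R^d. \tag{1}$$
By the observer canonical form, every sequence $r=(r_0,\dots,r_n)$ with $e_1^\top r_0=1$ defines such a system. It is stable if the roots of $\mathsf D$ are stable, controllable if $R$ vanishes nowhere in $\mathbb C$, and strictly proper if $r_0=e_1$. Open sets of strictly proper systems are understood in the coordinates $(r_1,\dots,r_n)$.

As in [1], the columns of the data matrices $U_{\mathrm p},U_{\mathrm f},Y_{\mathrm p},Y_{\mathrm f}$ record trajectories of length $N+1$. The subscript $\mathrm p$ refers to the first $N$ samples and $\mathrm f$ to the last. Put $\mathrm H:=\operatorname{col}(U_{\mathrm p},U_{\mathrm f},Y_{\mathrm p})$. The following is assumed throughout.

**Assumption 1.** The data are noise-free, $N\ge n$, and $\operatorname{rank}\mathrm H=m(N+1)+n$.

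The ARX model
$$y(t)+\sum_{k=1}^Na_ky(t-k)=\sum_{k=0}^Nb_k^\top u(t-k) \tag{2}$$
is called a *representation* if $Y_{\mathrm f}=\theta^\top\mathrm H$, where $\theta:=\operatorname{col}(b_N,\dots,b_0,-a_N,\dots,-a_1)$. Let $h_k:=\operatorname{col}(a_k,b_k)$, with $a_0:=1$.

**Lemma 1** ([1, Lemma 2]). *The model (2) is a representation if and only if*
$$P(z):=\sum_{k=0}^Nh_kz^{N-k}=\mathsf C(z)R(z) \tag{3}$$
*for a real monic polynomial $\mathsf C$ of degree $N-n$.*

The roots of $\mathsf C$ are the non-minimal modes. All representations have $h_0=r_0$, so we identify a representation with
$$h:=[h_1,\dots,h_N]^\top\in\mathbb R^{N\times d}.$$
Its rows correspond to lags and its columns to channels.

A *regularizer* $\Omega$ is, for each $N$, a finite convex function on $\mathbb R^{N\times d}$ that vanishes at $0$ and is positive elsewhere. It is therefore continuous and coercive. A representation is *$\Omega$-optimal* if it solves
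$$\text{minimize }\Omega(h)\quad\text{subject to }Y_{\mathrm f}=\theta^\top\mathrm H. \tag{4}$$
The solutions form a nonempty compact set, which by Lemma 1 depends only on the system and $N$. For $\Omega=\|\cdot\|_F$, the solution is the Moore–Penrose model $\theta^\top=Y_{\mathrm f}\mathrm H^\dagger$.

**Definition 1.** A regularizer is *lag-symmetric* if its value is unchanged when rows are permuted, a row changes sign, or a zero row is appended. A lag-symmetric regularizer is

- *fully symmetric* if it is also unchanged by permutations and sign changes of individual entries;
- *isotropic* if $\Omega(Uh)=\Omega(h)$ for all $N$, all $h$, and all orthogonal $U\in\mathbb R^{N\times N}$, that is, if $\Omega(h)$ depends only on $h^\top h$.

Deleting rows cannot increase a lag-symmetric regularizer. Indeed, the matrix with those rows set to zero is the midpoint of $h$ and a sign-changed copy of $h$. Likewise, setting entries to zero cannot increase a fully symmetric regularizer.

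## III. Motivation

One might expect the lasso to discard the unnecessary lags. It can instead introduce an unstable mode that no increase of the horizon removes.

**Proposition 1.** *Let $y(t)=3u(t-1)+4u(t-2)+5u(t-3)$ and $\Omega(h)=\sum_k\|h_k\|_1$. For every $N\ge4$, the unique $\Omega$-optimal representation is*
$$y(t)=\tfrac54y(t-1)+3u(t-1)+\tfrac14u(t-2)-\tfrac{25}4u(t-4), \tag{5}$$
*which has the non-minimal mode $5/4$.*

*Proof.* Let $c_0=1,c_1,\dots,c_{N-3}$ be the coefficients of $\mathsf C$ in descending order, and let $c_j=0$ for other $j$. Then $a_k=c_k$ and $b_k=3c_{k-1}+4c_{k-2}+5c_{k-3}$. Define
$$(s_1,s_2,s_3,s_4):=(1,1,\tfrac34,-1),\qquad 3s_k+4s_{k+1}+5s_{k+2}=0\quad(k\ge3).$$
For $k\ge3$, the quantity $E_k:=3s_k^2+4s_ks_{k+1}+5s_{k+1}^2$ satisfies $E_{k+1}=\frac35E_k$ and $E_k\ge\frac{11}3s_{k+1}^2$. Since $E_4=\frac{177}{80}<\frac{11}3$, we have $|s_k|\le1$ for all $k$. The recursion gives $\sum_ks_kb_k=\frac{43}4+c_1$, and hence
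$$\Omega(h)\ge\tfrac{43}4+(c_1+|c_1|)+\sum_{j\ge2}|c_j|+\tfrac14|b_3|.$$
The model (5) has cost $43/4$. Any model of that cost has $c_j=0$ for $j\ge2$ and $b_3=4c_1+5=0$, so it equals (5). ∎

For comparison, the Moore–Penrose model with $N=4$ has the non-minimal mode $32/51$.

## IV. Main Results

In Sections IV-A and IV-B, $\Omega$ is lag-symmetric. We first show that isotropy ensures stability, and then that stability forces isotropy.

### A. Lag-Symmetric Case

Sufficiency is proved by moving a root inward, a classical device in linear prediction [13] that is also used in [1]. Here the move decreases the whole Gram matrix.

**Lemma 2.** *If $\Omega$ is isotropic, every $\Omega$-optimal representation has stable non-minimal modes.*

*Proof.* Suppose that an optimal $h$ has a non-minimal mode $\lambda$ with $|\lambda|\ge1$. Then $h\ne0$, because $r_0z^N$ does not vanish at $\lambda$. Let $c(z):=z-\lambda$ if $\lambda$ is real and $c(z):=(z-\lambda)(z-\bar\lambda)$ otherwise, and write $P=cS$.

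For $0<\rho<1$, obtain $c_\rho$ from $c$ by replacing $\lambda$ with $\rho\lambda$. Then $c_\rho S$ defines a representation $h^\rho$. On $|z|=1$,
$$|z-\rho\lambda|^2=\rho|z-\lambda|^2+(1-\rho)(1-\rho|\lambda|^2)\le\rho|z-\lambda|^2+(1-\rho)^2 .$$
Hence $|c_\rho|^2\le\rho|c|^2+\kappa_1(1-\rho)^2$ on the unit circle, with $\kappa_1$ independent of $\rho$.

For a vector polynomial $X$, let $G(X)$ be the mean of $X(z)X(z)^*$ over the unit circle. Thus $G(P)=r_0r_0^\top+h^\top h$. The matrices $G(S)$ and $G(P)$ have the same kernel, since $w^\top S\equiv0$ if and only if $w^\top P\equiv0$. Therefore $G(S)\preceq\kappa_2G(P)$ for some $\kappa_2$, and
$$G(c_\rho S)\preceq\big(\rho+\kappa_1\kappa_2(1-\rho)^2\big)G(P)=:\beta^2G(P).$$
For $\rho$ close to $1$, we have $0<\beta<1$. Subtracting $r_0r_0^\top$ gives $(h^\rho)^\top h^\rho\preceq\beta^2h^\top h$. So $h^\rho=\beta Vh$ for some $V\in\mathbb R^{N\times N}$ with $\|V\|_2\le1$.

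By the singular value decomposition, $V$ is a convex combination of orthogonal matrices. Convexity and isotropy yield $\Omega(h^\rho)\le\beta\,\Omega(h)<\Omega(h)$, a contradiction. ∎

For necessity, one excess lag will suffice. If $N=n+1$ and $\mathsf C(z)=z-\lambda$, the representation of a system $r$ has the rows
$$h_k(\lambda)=r_k-\lambda r_{k-1},\qquad k=1,\dots,n+1,\quad r_{n+1}:=0. \tag{6}$$
Let $f_r(\lambda):=\Omega(h(\lambda))$, a convex function of $\lambda$. Call a strictly proper system *bad* if $f_r(\lambda)<f_r(1)$ for some $\lambda>1$.

**Lemma 3.** *Suppose that a bad system exists, and let $\nu\ge1$ be an integer. Then, for some $n$, there is a nonempty open set of controllable strictly proper systems of order $n$ on which every $\Omega$-optimal representation with $N=n+\nu$ has a non-minimal mode of modulus greater than one. If the bad system is stable, these systems can be chosen stable.*

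*Proof.* Let $r$ be bad, with polynomial $R$, and fix $\lambda>1$ with $f_r(\lambda)<f_r(1)$. By convexity, $f_r\ge f_r(1)$ on $(-\infty,1]$.

Consider the system $R(z^\nu)$ with $\nu$ excess lags. In the representation given by $\mathsf C$, the rows whose indices are multiples of $\nu$ form the matrix $h(-\mathsf C(0))$ of (6). If all roots of $\mathsf C$ lie in the closed unit disk, then $|\mathsf C(0)|\le1$. Deleting the other rows shows that the cost is then at least $f_r(1)$. The polynomial $z^\nu-\lambda$ has the smaller cost $f_r(\lambda)$.

The monic polynomials of degree $\nu$ with all roots in the closed disk form a compact set. Hence this strict gap persists for all nearby systems. Controllable systems are open and dense. Stability is an open property and is preserved by $z\mapsto z^\nu$. ∎

In the next two lemmas, $\mathcal S$ denotes either the class of all strictly proper systems or the class of all stable strictly proper systems.

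**Lemma 4.** *Suppose that $\mathcal S$ contains no bad system. Let $r\in\mathcal S$ and $h:=h(1)$. Then there is $J\in\partial\Omega(h)$ such that*
$$\sum_{k=1}^{n+1}J_k^\top r_{k-1}\le0, \tag{7}$$
*and such that $J_j=\epsilon J_k$ whenever $h_j=\epsilon h_k$ with $\epsilon\in\{1,-1\}$.*

*Proof.* For $\lambda>1$, put $p_\lambda:=-\sum_{k=1}^{n+1}\lambda^{-k}h_k$. As $\lambda\downarrow1$, we have $p_\lambda\to r_0=e_1$. Hence
$$T_\lambda:=I+(e_1-p_\lambda)p_\lambda^\top/\|p_\lambda\|_2^2$$
satisfies $T_\lambda p_\lambda=e_1$ and $T_\lambda\to I$. Define $r_0^\lambda:=e_1$ and $r_k^\lambda:=\lambda r_{k-1}^\lambda+T_\lambda h_k$. Then
$$r_{n+1}^\lambda=\lambda^{n+1}(e_1-T_\lambda p_\lambda)=0.$$
So $r^\lambda$ is a strictly proper system of order $n$ whose representation with non-minimal mode $\lambda$ is $hT_\lambda^\top$. Since $r^\lambda\to r$, it belongs to $\mathcal S$ for $\lambda$ near $1$.

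Every signed permutation of the rows that fixes $h$ also fixes $hT_\lambda^\top$. Averaging a subgradient over this finite group gives $J^\lambda\in\partial\Omega(hT_\lambda^\top)$ with the stated symmetry. Since $r^\lambda$ is not bad, the subgradient inequality gives
$$0\ge f_{r^\lambda}(1)-f_{r^\lambda}(\lambda)\ge(\lambda-1)\sum_k(J_k^\lambda)^\top r_{k-1}^\lambda .$$
The subdifferential of a finite convex function is locally bounded and has a closed graph. Any cluster point of $J^\lambda$ as $\lambda\downarrow1$ therefore has the required properties. ∎

We now view a system as a path $r_0,r_1,\dots,r_n,0$ in $\mathbb R^d$, whose steps are the rows of $h(1)$. The $\ell_p$ examples in [11, Section 6] combine a long ramp with large steps. We use ramps to carry arbitrary large steps to arbitrary positions.

A *route* is a polygonal path from $e_1$ to $0$ with rational vertices, in which each edge is declared a *jump* or a *slide*. Every slide must be parallel to a coordinate axis, and jumps may have length zero. If the $j$-th jump goes from $v_j$ to $v_j+x_j$, collect these vectors as the rows of $v,x\in\mathbb Q^{s\times d}$. With $\zeta$ running along the route, define
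$$Q:=\int_{\text{slides}}\zeta\,d\zeta^\top .$$
Summing the increments of $\zeta\zeta^\top$ over the whole route gives
$$Q+Q^\top=-e_1e_1^\top-x^\top x-x^\top v-v^\top x. \tag{8}$$
There are arbitrarily small $\eta>0$ such that every slide can be cut into steps of length $\eta$. Doing so, and keeping each jump as one step, produces a strictly proper system. We call it a *discretization* of the route.

**Lemma 5.** *Suppose that $\mathcal S$ contains no bad system and contains all discretizations of a given route. Suppose also that $Q$ is diagonal, with $Q_{ii}>0$ whenever some slide is parallel to $e_i$. Then $\Omega(x-\tau v)\ge\Omega(x)$ for every $\tau>0$.*

*Proof.* Take a discretization with step length $\eta$, and let $h$ and $J$ be as in Lemma 4. Below, $i$ ranges over the axes used by slides, and $\ell_i$ is the total length of the slides parallel to $e_i$.

The steps of those slides have the form $h_k=\epsilon_k\eta e_i$ with $\epsilon_k=\pm1$; let $\mathcal K_i$ be their index set. By the symmetry of $J$, there is a vector $g_i$ with $J_k=\epsilon_kg_i$ for all $k\in\mathcal K_i$. Setting row $k$ to zero does not increase $\Omega$, so $J_k^\top h_k\ge0$. Thus $\gamma_i:=e_i^\top g_i\ge0$.

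The integral of $\zeta\,d\zeta^\top$ over step $k$ is $r_{k-1}h_k^\top+\frac12h_kh_k^\top$. The $i$-th column of $Q$ is therefore
$$Q_{ii}e_i=\eta\sum_{k\in\mathcal K_i}\epsilon_kr_{k-1}+\tfrac12\eta\ell_ie_i .$$
Substituting this into (7) gives
$$-\sum_{\text{jumps}}J_k^\top r_{k-1}\ge\sum_i\gamma_i\Big(\frac{Q_{ii}}\eta-\frac{\ell_i}2\Big). \tag{9}$$

Obtain $h'$ from $h$ by replacing each jump row $x_j$ with $x_j-\tau v_j$ and each slide row with zero. Then $\Omega(h')=\Omega(x-\tau v)$ and $\Omega(h)\ge\Omega(x)$. By the subgradient inequality and (9),
$$\begin{aligned}\Omega(x-\tau v)-\Omega(x)&\ge\langle J,h'-h\rangle=-\tau\sum_{\text{jumps}}J_k^\top r_{k-1}-\sum_i\gamma_i\ell_i\\&\ge\sum_i\gamma_i\Big(\frac{\tau Q_{ii}}\eta-\frac{\tau\ell_i}2-\ell_i\Big).\end{aligned}$$
The numbers $\gamma_i$ depend on $\eta$ but are nonnegative, and every bracket is positive for small $\eta$. ∎

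**Lemma 6.** *Let $F:\mathbb R^{s\times d'}\to\mathbb R$ be continuous and invariant under sign changes of rows. Suppose that $F(x-\Lambda x)\ge F(x)$ for a dense set of pairs $(x,\Lambda)$ with $\Lambda$ skew-symmetric. Then $F(Ux)=F(x)$ for all $x$ and all orthogonal $U$.*

*Proof.* By continuity, the inequality holds for all such pairs. Iterating it gives $F((I-\Lambda/k)^kx)\ge F(x)$, and so $F(e^{-\Lambda}x)\ge F(x)$. Applying this to $e^{-\Lambda}x$ and $-\Lambda$ gives equality. The matrices $e^{-\Lambda}$ and the sign changes generate the orthogonal group. ∎

**Theorem 1.** *Let $\Omega$ be a lag-symmetric regularizer, and let Assumption 1 hold.*

1. *If $\Omega$ is isotropic, then for every system and every $N\ge n$, all non-minimal modes of every $\Omega$-optimal representation are stable.*
2. *If $\Omega$ is not isotropic, then for every integer $\nu\ge1$ there are an order $n$ and a nonempty open set of controllable strictly proper systems of order $n$ on which every $\Omega$-optimal representation with $N=n+\nu$ has a non-minimal mode of modulus greater than one.*

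*Proof.* Part 1 is Lemma 2. For part 2, by Lemma 3, it suffices to show that $\Omega$ is isotropic if no system is bad.

Let $s\ge d$, let $x\in\mathbb Q^{s\times d}$ have rank $d$, let $\Lambda\in\mathbb Q^{s\times s}$ be skew-symmetric, and let $L$ be a positive integer. Put
$$v:=L\Lambda x-\tfrac12x-x(x^\top x)^{-1}\big(I+\tfrac12e_1e_1^\top\big).$$
Take the jumps from $v_j$ to $v_j+x_j$, and connect them by slides into a route. By (8), $Q+Q^\top=2I$, so $Q-I$ is a rational skew-symmetric matrix.

For $i<j$ and rational $\alpha$, appending the loop of slides
$$0\to\alpha e_i\to\alpha e_i+e_j\to e_j\to0$$
adds $\alpha(e_ie_j^\top-e_je_i^\top)$ to $Q$. Finitely many such loops make $Q=I$.

Apply Lemma 5 with $\tau=1/L$, and let $L\to\infty$. This gives $\Omega(x-\Lambda x)\ge\Omega(x)$. By Lemma 6, $\Omega$ is orthogonally invariant on $\mathbb R^{s\times d}$ for every $s\ge d$. Appending zero rows covers $s<d$. ∎

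### B. Fully Symmetric Case

The systems in Theorem 1 may be unstable. Under full symmetry, the slides can be confined to one input channel, and stable systems suffice.

**Theorem 2.** *Let $\Omega$ be a fully symmetric regularizer, and let Assumption 1 hold. Exactly one of the following is true.*

1. *$\Omega(h)=\phi(\|h\|_F)$ for a strictly increasing function $\phi$, so the unique $\Omega$-optimal representation is always $\theta^\top=Y_{\mathrm f}\mathrm H^\dagger$.*
2. *For every integer $\nu\ge1$, there are an order $n$ and a nonempty open set of stable, controllable, strictly proper systems of order $n$ on which every $\Omega$-optimal representation with $N=n+\nu$ has a non-minimal mode of modulus greater than one.*

*Proof.* By Lemma 2, the alternatives exclude each other. By Lemma 3, it suffices to derive the first when no stable system is bad. By full symmetry, $\Omega$ depends only on the list of entries of its argument, zeros being irrelevant. Write $\omega(\xi)$ for its value on the list $\xi$.

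Fix positive integers $M$ and $L$, a nonzero $\xi\in\mathbb Q^s$, and a rational skew-symmetric $\Lambda$. Put
$$\psi:=L\Lambda\xi-\tfrac12\xi-\xi/\|\xi\|_2^2 .$$
Construct a route that first goes from $e_1$ to $0$ in $M$ equal jumps. It then stays on the axis $\mathbb Re_2$, where it makes the jumps from $\psi_je_2$ to $(\psi_j+\xi_j)e_2$, connected by slides, and slides back to $0$. Only the $(2,2)$ entry of $Q$ can be nonzero, and (8) gives $Q_{22}=1$.

Every discretization of this route has
$$\mathsf D(z)=\sum_{k=0}^{M-1}(1-k/M)z^{n-k}.$$
These coefficients are positive and strictly decreasing, so the system is stable by the Eneström–Kakeya theorem. Lemma 5 thus applies to the class of stable systems. Taking $\tau=1/L$ and $L\to\infty$ gives
$$\omega(\mathbf 1_M/M,\ \xi-\Lambda\xi)\ge\omega(\mathbf 1_M/M,\ \xi).$$
By Lemma 6, for all $M$ and all real lists $\xi$,
$$\omega(\mathbf 1_M/M,\ \xi)=\omega(\mathbf 1_M/M,\ \|\xi\|_2). \tag{10}$$

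It remains to remove the first block. The case $M=1$ of (10) shows that $\omega(\xi)\le\omega(1,\xi)=\omega(1,1)$ whenever $\|\xi\|_2=1$. In particular, $\omega(\mathbf 1_M/\sqrt M)\le\omega(1,1)$ for every $M$. For $M\ge2$ and $\epsilon:=M^{-1/2}$, convexity gives
$$\omega(\xi)\le\omega(\mathbf 1_M/M,\ \xi)\le\epsilon\,\omega(1,1)+(1-\epsilon)\,\omega\big(\xi/(1-\epsilon)\big).$$
Letting $M\to\infty$ in (10) now yields $\omega(\xi)=\omega(\|\xi\|_2)$. On $[0,\infty)$, the function $\phi:=\omega$ is convex, zero at $0$, and positive elsewhere. Hence it is strictly increasing. ∎

### C. Implications for the Choice of Regularizer

The second alternative of Theorem 2 holds for every $\ell_p$ norm with $p\in[1,\infty]\setminus\{2\}$, for the Huber penalty, and for the elastic net with any positive $\ell_1$ weight.

Theorem 1 also supplies non-quadratic regularizers that have the guarantee. The nuclear norm and the spectral norm of $h$ are isotropic. So is the group lasso over channels, $\sum_i\|he_i\|_2$, which is designed to discard irrelevant inputs. The group lasso over lags, $\sum_k\|h_k\|_2$, is not isotropic and lacks the guarantee.

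For control design, consider the extended state-space representation of (2), whose state consists of the last $N$ inputs and outputs.

**Corollary 1.** *Let $\Omega$ be lag-symmetric. Every $\Omega$-optimal representation of every stabilizable system, for every $N\ge n$, has a stabilizable extended state-space representation if and only if $\Omega$ is isotropic.*

*Proof.* By [1, Proposition 2], the uncontrollable modes of the extended representation are the non-minimal modes together with the uncontrollable modes of the system. Apply Theorem 1. ∎

**Remark 1.** For several outputs, [1] fits one predictor to each output, using the inputs and the past of that output only. Each of these problems satisfies Assumption 1 for the corresponding observable subsystem [1, Lemma 5]. Hence part 1 of Theorem 1 applies to each output, with its own isotropic regularizer.

Regularizers that penalize old lags more heavily fall outside Theorem 1. For two standard families, the exact condition can be found by the numerical range approach of [7]–[9]. The second family uses the tuned/correlated kernel [5].

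**Proposition 2.**

1. *Let $\Omega(h)=\sum_kw_k\|h_k\|_1$ with $w_k>0$. The non-minimal modes of all $\Omega$-optimal representations, for all systems and horizons, lie in the closed unit disk if and only if $w_j\ge\sum_{k<j}w_k$ for all $j$. For $w_k=\gamma^k$, this means $\gamma\ge2$.*
2. *Let $\Omega(h)=\operatorname{tr}(h^\top K^{-1}h)$, where $K=(\alpha^{\max(j,k)})_{j,k=1}^N$ and $0<\alpha<1$. The non-minimal modes of the $\Omega$-optimal representation are stable for all systems and horizons if and only if $\alpha\le3/4$.*

*If the respective condition fails, a mode of modulus greater than one occurs for a finite impulse response system, possibly with direct feedthrough.*

*Proof.* See the Appendix. ∎

## V. Regularized Least Squares with Noisy Data

Let $\tilde{\mathrm H}=\mathrm H+E$ and $\tilde Y_{\mathrm f}=Y_{\mathrm f}+e$, where $\mathrm H$ and $Y_{\mathrm f}$ satisfy Assumption 1, and put $\delta:=\|[E^\top\ e^\top]\|_2$. In practice, (4) is replaced by
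$$\text{minimize }\ \|\tilde Y_{\mathrm f}-\theta^\top\tilde{\mathrm H}\|_2^2+\mu\,\Omega(h),\qquad\mu>0. \tag{11}$$
The usual convergence argument for Tikhonov regularization transfers our results to (11).

**Proposition 3.** *Fix the noise-free data and a regularizer $\Omega$. The following hold whenever $\mu$ and $\delta^2/\mu$ are sufficiently small.*

1. *If $\Omega$ is isotropic and the system is stable, every minimizer of (11) is a stable ARX model.*
2. *If the regularizer, system, and horizon are as in Proposition 1 or the second alternative of Theorem 2, every minimizer of (11) is an unstable ARX model.*

*Proof.* Let $\Omega^\star$ be the optimal value of (4), and let $\tilde\theta$ minimize (11). Comparison with a fixed solution of (4) gives
$$\|\tilde Y_{\mathrm f}-\tilde\theta^\top\tilde{\mathrm H}\|_2^2+\mu\,\Omega(\tilde h)\le\kappa\delta^2+\mu\,\Omega^\star$$
for a constant $\kappa$. Let $\mu\to0$ and $\delta^2/\mu\to0$. Then the residual tends to zero and $\limsup\Omega(\tilde h)\le\Omega^\star$. Thus $\tilde h$ is bounded. So is $\tilde b_0$, since $U_{\mathrm f}$ has full row rank under Assumption 1.

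Every cluster point of $\tilde\theta$ therefore solves (4). The largest modulus of a root of $z^N+\sum_{k\ge1}a_kz^{N-k}$ is continuous in $\theta$. At all solutions of (4), it is less than one in case 1 and greater than one in case 2. ∎

## VI. Conclusions

Among lag-symmetric convex regularizers, stable non-minimal modes for all single-output systems and horizons are equivalent to dependence on the Gram matrix alone. This extends the guarantee of [1] to channel selection. It also shows that the Moore–Penrose model is the only choice with that guarantee obtainable from a fully symmetric regularizer.

The necessity proof gives no explicit bound on the order of the systems for which a regularizer fails, although order three suffices for the lasso. Nonconvex penalties and regularizers that couple several outputs are not covered.

## Appendix: Proof of Proposition 2

Let $h$ be optimal, and let $\lambda$ be a non-minimal mode. Write $P(z)/(z-\lambda)=\sum_{k=1}^Nq_kz^{N-k}$, so that $h_k=q_{k+1}-\lambda q_k$ with $q_{N+1}:=0$. By Lemma 1, the real and imaginary parts of $q\in\mathbb C^{N\times d}$ are feasible directions in (4). Optimality therefore gives $J\in\partial\Omega(h)$ with
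$$\sum_{k=1}^NJ_k^\top q_k=0. \tag{12}$$

*Part 1.* Assume the condition on the weights, and suppose that $|\lambda|>1$. We have $J_j^\top h_j=w_j\|h_j\|_1$, $\|J_k\|_\infty\le w_k$, and $q_k=-\sum_{j\ge k}\lambda^{k-j-1}h_j$. Multiplying (12) by $-\lambda$ and taking real parts gives
$$0\ge\sum_{j=1}^N\|h_j\|_1\Big(w_j-\sum_{k<j}|\lambda|^{k-j}w_k\Big).$$
Every bracket is positive. Hence $h=0$, which contradicts $P(\lambda)=0$.

Conversely, suppose that $w_j<\sum_{k<j}w_k$ for some $j$. Take $N=j$ and the system $y(t)=B\sum_{k=0}^{j-1}\beta^ku_1(t-k)$ of order $j-1$, where $u_1$ is the first input. The representation with non-minimal mode $\lambda$ has cost
$$\big(w_1+Bw_j\beta^{j-1}\big)|\lambda|+B\Big(\sum_{k<j}w_k\beta^{k-1}\Big)|\lambda-\beta| .$$
For $\beta>1$ close to $1$ and $B$ large, the second coefficient exceeds the first. The unique minimizer is then $\lambda=\beta$.

*Part 2.* We may assume $N\ge2$. Put $\sigma_j:=\sqrt{\alpha^j(1-\alpha)}$ for $j<N$ and $\sigma_N:=\sqrt{\alpha^N}$. Then $K=FF^\top$, where $F_{kj}=\sigma_j$ for $k\le j$ and $F_{kj}=0$ otherwise.

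Shifting the $j$-th column of $F$ up by one position gives zero for $j=1$, and $t_j:=\sigma_j/\sigma_{j-1}$ times the preceding column for $j\ge2$. Here $t_j=\sqrt\alpha$ for $j<N$, and $t_N=\sqrt{\alpha/(1-\alpha)}$. With $J=2K^{-1}h$ and $\xi:=F^{-1}q\ne0$, the conjugate of (12) becomes
$$\lambda=\frac{\sum_{j=2}^Nt_j\,\xi_{j-1}^*\xi_j}{\sum_{j=1}^N\|\xi_j\|_2^2}. \tag{13}$$

If $\alpha\le3/4$, then $t_j\le\sqrt3/2$ for $j<N$ and $t_N\le\sqrt3$. Take $a=\|\xi_{j-1}\|_2$ and $b=\|\xi_j\|_2$ in
$$\tfrac{\sqrt3}2ab\le\tfrac34a^2+\tfrac14b^2\quad(j<N),\qquad\sqrt3\,ab\le\tfrac34a^2+b^2\quad(j=N). \tag{14}$$
Summation gives $|\lambda|\le1-\|\xi_1\|_2^2/(4\|\xi\|_F^2)$. If $|\lambda|=1$, then $\xi_1=0$ and equality holds throughout (14). This forces $\xi_2=\dots=\xi_N=0$ in turn, which is impossible.

For the converse, define $\chi\in\mathbb R^N$ by $\chi_j:=3^{j/2}$ for $j<N$ and $\chi_N:=\frac123^{N/2}$. It attains equality in (14). So for $\alpha=3/4$, its quotient (13) tends to $1$ as $N\to\infty$. For $\alpha>3/4$, every $t_j$ is larger by a factor of at least $\sqrt{4\alpha/3}>1$. Hence the quotient of $\chi$ exceeds $1$ for some $N$.

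Let $q$ have first column $(1,0,\dots,0)^\top$, second column $BF\chi$, and all other columns zero. Then $r_{k-1}:=q_k$ defines a finite impulse response system of order $N-1$. Its optimal non-minimal mode is given by (13), and tends to the quotient of $\chi$ as $B\to\infty$. It therefore exceeds $1$ for large $B$. ∎

## References

[1] J. Lee, N. H. Jo, H. Shim, F. Dörfler, and J. Kim, "Ensuring stability of non-minimal modes in input-output data-driven representation," arXiv:2512.01238, 2025.

[2] R. Kumaresan, "On the zeros of the linear prediction-error filter for deterministic signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, 1983.

[3] K. Usevich, "On signal and extraneous roots in singular spectrum analysis," arXiv:1006.3436, 2010.

[4] A. Bemporad, "An L-BFGS-B approach for linear and nonlinear system identification under $\ell_1$ and group-Lasso regularization," arXiv:2403.03827, 2024.

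[5] T. Chen, H. Ohlsson, and L. Ljung, "On the estimation of transfer functions, regularizations and Gaussian processes—Revisited," *Automatica*, vol. 48, 2012.

[6] A. Liu and M. Jansson, "Local sensitivity analysis for kernel-regularized ARX predictors in data-driven predictive control," arXiv:2604.05832, 2026.

[7] P. Delsarte, Y. Genin, and Y. Kamp, "Stability of linear predictors and numerical range of a linear operator," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[8] C. Bénéteau, D. Khavinson, C. Liaw, D. Seco, and B. Simanek, "Zeros of optimal polynomial approximants: Jacobi matrices and Jentzsch-type theorems," *Rev. Mat. Iberoam.*, vol. 35, pp. 607–642, 2019.

[9] L. Knockaert, "Stability of linear predictors and numerical range of shift operators in normed spaces," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[10] D. Giacobello, M. G. Christensen, T. L. Jensen, M. N. Murthi, S. H. Jensen, and M. Moonen, "Stable 1-norm error minimization based linear predictors for speech modeling," *IEEE/ACM Trans. Audio, Speech, Lang. Process.*, vol. 22, pp. 912–922, 2014.

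[11] R. Cheng, W. T. Ross, and D. Seco, "Zeros of optimal polynomial approximants in $\ell^p_A$," arXiv:2104.08014, 2021.

[12] A. Argyriou, C. A. Micchelli, and M. Pontil, "When is there a representer theorem? Vector versus matrix regularizers," *J. Mach. Learn. Res.*, vol. 10, 2009.

[13] L. Pakula and S. Kay, "Simple proofs of the minimum phase property of the prediction error filter," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, 1983.
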